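\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Stochastic Search with Averaged Numerical Gradients:\\
A short convergence proof by forecasting the last iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic averaging numerical gradient method of Ghadimi and Powell
searches for stationary points of a smoothed nonconvex expected cost, using
two simulations per iteration. Its finite-time analysis rests on a long
estimate of the error with which a moving average tracks the gradient of a
changing objective. We show that this estimate is unnecessary. One descent
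inequality, applied first to the iterates and then to a rolling forecast of the
last iterate, gives both bounds of their convergence theorem with the original
constants, once a sign in its statement is corrected. The proof is
self-contained and uses fewer hypotheses. It also removes two error terms from
the gradient bound, including the penalty for changing the smoothing parameter.
\end{abstract}

\section{Introduction}

Policies for operating an energy storage device are often tuned in a simulator,
which reports a noisy cost but no derivatives. A common remedy is to smooth the
cost with a Gaussian kernel and to estimate the gradient by a random finite
difference \citep{NS17,GL13}. The stochastic averaging numerical gradient
(SANG) method of \citet{GP22} moves along a running average of these estimates.
Their main result, Theorem~5.1, bounds both this average and the gradient of
the smoothed cost. It allows the stepsize, the averaging weight, and the
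smoothing parameter to change at every iteration.

This paper is about the proof of that theorem. As in \citet{GRW20}, the
original argument first shows that the average is small, and then shows that
the average is close to the gradient. The second step is the long one. It
compares gradients of different smoothings, derives a recursion for the
tracking error, unrolls the recursion, and reorders the resulting double sum.

We replace the second step by a forecast. At each iteration, consider the point
at which the method would finish if all later gradient estimates were zero. A
new estimate revises this forecast by a plain stochastic gradient step. Hence
the descent inequality that is already needed for the first step can be used a
second time, and it bounds the gradient directly.

Auxiliary sequences that turn a momentum method into a gradient method are well
known (see, e.g., \citealp{GFJ15,Yan18,LGY20}). The analysis closest to ours is
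that of \citet{MJ20}, who also combine a bound on the average with descent
along such a sequence. Their results, like the nonconvex results of
\citet{WY26}, are stated for constant parameters and a fixed objective. For
varying parameters, \citet{Def20} and \citet{SGD21} give a recursion for the
coefficients of the auxiliary sequence. When it is solved forward in time, its
solution can blow up or change sign \citep{Def20,Vid25}, and the nonconvex
bound of \citet{Def20} carries remainder terms for parameter changes. We solve
the same recursion backward from zero. The outcome is a finite-horizon version
of the sequence built from total weights that \citet{RZT26} use to bound
averages of gradients in online learning. None of these works states the SANG
theorem, and we know of no proof of it other than the original.

Our contribution has two parts. First, we give a short proof of the full
theorem. Its key observation is that the backward solution produces weights
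that differ from the required ones by a telescoping sequence, so that varying
parameters cost a single boundary term. Second, the same proof gives a stronger
statement, with no condition on the averaging weights and no penalty for the
speed at which the smoothing parameter decreases. For the bound on the average
we claim no new idea: we follow \citet{GP22}, including their summation over
the smoothing parameters.

Section~\ref{sec_model} sets up the model and proves the facts about smoothing
that we need. Section~\ref{sec_alg} recalls the algorithm and the bounds to be
proved, and then gives the convergence analysis. Section~\ref{sec_concl}
concludes.

\section{Simulation Model}\label{sec_model}

We consider the problem
\[
\min_{\theta\in\R^d}\ \big\{F(\theta):=\E_\omega[\bar F(\theta,\omega)]\big\},
\]
where $\bar F(\theta,\omega)$ is the simulated cost on the sample path
$\omega$. As in \citet{GP22}, we assume throughout that $\bar F(\cdot,\omega)$
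is $L_0$-Lipschitz in the Euclidean norm for every $\omega$, and that $F$ is
finite and bounded below by $F^*$. Let $v$ be a standard Gaussian vector in
$\R^d$, independent of $\omega$, and put
\[
F_\eta(\theta)=\E_v[F(\theta+\eta v)]\quad(\eta\ge0),
\qquad \sigma^2=L_0^2(d+4)^2 .
\]
In particular, $F_0=F$. The facts below are standard \citep{NS17}, and we
include their proof.

\begin{lemma}\label{lem_smooth}
Let $\eta>0$, $\eta'\ge0$, and $\theta\in\R^d$.
\begin{itemize}
\item[a)] $F_\eta(\theta)\ge F^*$ and
$|F_\eta(\theta)-F_{\eta'}(\theta)|\le L_0\sqrt d\,|\eta-\eta'|$.
\item[b)] The gradient $\nabla F_\eta$ exists, has norm at most $L_0$, and is
$(L_0\sqrt d/\eta)$-Lipschitz.
\item[c)] The vector
$G=\eta^{-1}[\bar F(\theta+\eta v,\omega)-\bar F(\theta,\omega)]\,v$ satisfies
$\E[G]=\nabla F_\eta(\theta)$ and $\E\|G\|^2\le\sigma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Both $F$ and $F_\eta$ are averages of $L_0$-Lipschitz functions, and hence are
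$L_0$-Lipschitz. Part a) follows from $F\ge F^*$ and $\E\|v\|\le\sqrt d$. Since
$F$ grows at most linearly, we may differentiate the Gaussian density under the
integral, which gives $\nabla F_\eta(\theta)=\eta^{-1}\E[F(\theta+\eta v)v]$.
This yields b), again by $\E\|v\|\le\sqrt d$. It also yields the mean in c),
because $\E[v]=0$. Finally, $\|G\|\le L_0\|v\|^2$ and $\E\|v\|^4=d(d+2)$.
\end{proof}

\section{The Stochastic Search Algorithm}\label{sec_alg}

\subsection{The method and the bounds to be proved}

Algorithm~\ref{alg} is the SANG method, with its two updates of $\theta$ merged
into one. The original stops at an independent random index $R\le N$, which is
the same as running $N$ iterations and returning $\theta^R$.

\begin{algorithm}[ht]
\caption{The SANG method \citep{GP22}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\theta^0\in\R^d$, $N\ge1$, and numbers $\alpha_k\in(0,1)$,
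$\beta_k>0$, $\eta_k>0$. Set $\bar G^0=0$.
\STATE For $k=1,\dots,N$, draw an independent copy $(\omega^k,v^k)$ of
$(\omega,v)$ and compute
\begin{align}
\theta^k&=\theta^{k-1}-\alpha_k\beta_k\bar G^{k-1},\label{theta}\\
G^k&=\eta_k^{-1}\big[\bar F(\theta^k+\eta_kv^k,\omega^k)
      -\bar F(\theta^k,\omega^k)\big]v^k,\nonumber\\
\bar G^k&=(1-\alpha_k)\bar G^{k-1}+\alpha_kG^k.\label{average}
\end{align}
\end{algorithmic}
\end{algorithm}

Let $A_k=\prod_{i=1}^k(1-\alpha_i)$, with $A_0=1$. Theorem~5.1 of \citet{GP22}
assumes that, for some $c_1,c_2>0$ and all $k=1,\dots,N$,
\begin{gather}
\eta_1\ge\dots\ge\eta_N,\qquad \beta_1\ge\dots\ge\beta_N,\qquad
\beta_k\le\frac{c_2\eta_k}{L_0\sqrt d},\label{steps}\\
\sum_{i=k}^N\alpha_iA_i\le c_1A_k.\label{tail}
\end{gather}
(It also sets $\beta_0=1$, which we will not use.) With the abbreviations
\[
S=\sigma^2\sum_{k=1}^N\beta_k\alpha_k^2,\qquad
B=F(\theta^0)-F^*+2\eta_1L_0\sqrt d+\frac{4+c_2}{2}\,S,
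\]
its conclusions, numbered (22) and (23) there, read
\begin{align}
\sum_{k=2}^N\alpha_k\beta_k\E\|\bar G^{k-1}\|^2&\le B,\label{GP1}\\
\sum_{k=1}^N\alpha_k\beta_k\E\|\nabla F_{\eta_k}(\theta^k)\|^2
&\le2(1+2c_1c_2^2)B+2(1+c_1)S
 +8c_1\sigma^2\sum_{k=1}^N
  \frac{\beta_k(\eta_k-\eta_{k-1})^2}{\alpha_k\eta_k^2}.\label{GP2}
\end{align}

We have made one correction. The April 2022 text prints $F^*-F(\theta^0)$ in
place of $F(\theta^0)-F^*$. With that sign both bounds are false: for $d=1$,
$\bar F(\theta,\omega)=|\theta|$, $F^*=0$, and large $\theta^0$, their
right-hand sides are negative. The original proof also supposes, for
simplicity, that $\eta_0$ and $\theta^0$ satisfy
$\nabla F_{\eta_0}(\theta^0)=0$. We prove \eqref{GP2} for every $\eta_0$ and
$\theta^0$.

\subsection{The convergence analysis}

Write $g^k=\nabla F_{\eta_k}(\theta^k)$, and let $\mathcal F_k$ be generated by
the first $k$ samples. Sums without limits run over $k=1,\dots,N$. Since
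$\theta^k$ is $\mathcal F_{k-1}$-measurable, Lemma~\ref{lem_smooth}.c gives
\begin{equation}\label{moments}
\E[G^k\mid\mathcal F_{k-1}]=g^k,\qquad \E\|G^k\|^2\le\sigma^2,\qquad
\E\|\bar G^k\|^2\le\sigma^2,
\end{equation}
where the last bound follows by induction from \eqref{average} and the
convexity of $\|\cdot\|^2$. Under \eqref{steps}, Lemma~\ref{lem_smooth}.b shows
that $\nabla F_{\eta_k}$ is $(c_2/\beta_k)$-Lipschitz.

We state the usual descent inequality for a general path, so that it can be
used twice.

\begin{lemma}\label{lem_descent}
Assume \eqref{steps}. Let $x^0=\theta^0$ and $x^k=x^{k-1}-s_ku^k$, where
$s_k\in[0,\alpha_k\beta_k]$ are numbers and $u^k$ are random vectors with
$\E\|u^k\|^2\le\sigma^2$. If $p^k$ is either $x^{k-1}$ or $x^k$, then
\[
\sum s_k\E\langle\nabla F_{\eta_k}(p^k),u^k\rangle\le B-2S.
\]
\end{lemma}

\begin{proof}
A first-order expansion of $F_{\eta_k}$ at $p^k$ gives, for either endpoint,
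\[
s_k\langle\nabla F_{\eta_k}(p^k),u^k\rangle
\le F_{\eta_k}(x^{k-1})-F_{\eta_k}(x^k)
 +\frac{c_2}{2\beta_k}s_k^2\|u^k\|^2 .
\]
The quadratic terms have total expectation at most $c_2S/2$. By
Lemma~\ref{lem_smooth}.a and the monotonicity of $\eta_k$, the function values
add up to
\[
F_{\eta_1}(\theta^0)-F_{\eta_N}(x^N)
+\sum_{k=1}^{N-1}\big[F_{\eta_{k+1}}(x^k)-F_{\eta_k}(x^k)\big]
\le F(\theta^0)-F^*+2\eta_1L_0\sqrt d .\qedhere
\]
\end{proof}

We can now prove the convergence theorem in a strengthened form.

\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} with parameters satisfying \eqref{steps}, and put
$q=1-A_N\in(0,1)$. Then \eqref{GP1} holds, and
\begin{equation}\label{main}
\sum_{k=1}^N\alpha_k\beta_k\E\|\nabla F_{\eta_k}(\theta^k)\|^2
\le2(1+qc_2^2)B.
\end{equation}
If \eqref{tail} also holds, then $q\le2c_1$. Hence \eqref{GP2} holds, even
without its last two terms.
\end{theorem}

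\begin{proof}
\emph{Descent along the iterates.} Squaring
$\bar G^k=\bar G^{k-1}+\alpha_k(G^k-\bar G^{k-1})$ and using \eqref{moments},
we get
\[
\E\|\bar G^k\|^2-\E\|\bar G^{k-1}\|^2
\le2\alpha_k\E\langle g^k-\bar G^{k-1},\bar G^{k-1}\rangle+4\alpha_k^2\sigma^2 .
\]
Multiply by $\beta_k/2$ and sum. The left-hand sum is nonnegative, because
$\beta_k$ is nonincreasing and $\bar G^0=0$. Therefore
\[
\sum\alpha_k\beta_k\E\|\bar G^{k-1}\|^2
\le\sum\alpha_k\beta_k\E\langle g^k,\bar G^{k-1}\rangle+2S\le B,
\]
by Lemma~\ref{lem_descent} applied to \eqref{theta} with $p^k=\theta^k$. This
is \eqref{GP1}.

\medskip
\emph{Descent along the forecasts.} Average the stepsizes backward in time, and
define the forecast $z^k$, by
\[
w_N=0,\qquad w_{k-1}=(1-\alpha_k)w_k+\alpha_k\beta_k,\qquad
z^k=\theta^k-w_k\bar G^k .
\]
The number $w_k$ is a convex combination of $\beta_{k+1},\dots,\beta_N$ and
$0$, in which $0$ has weight $A_N/A_k\ge1-q$. Thus $w_0\le q\beta_1$, and
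$0\le w_k\le q\beta_k$ for $k\ge1$. We have $z^0=\theta^0$, and \eqref{theta}
and \eqref{average} give, respectively, the two equalities
\begin{equation}\label{forecast}
z^{k-1}=\theta^k-(1-\alpha_k)w_k\bar G^{k-1}=z^k+\alpha_kw_kG^k .
\end{equation}
Put $h^k=\nabla F_{\eta_k}(z^{k-1})$, which is $\mathcal F_{k-1}$-measurable.
The first equality shows that $\|h^k-g^k\|\le c_2\|\bar G^{k-1}\|$. The second
lets us apply Lemma~\ref{lem_descent} to the path $z^k$, with
$s_k=\alpha_kw_k$, $u^k=G^k$, and $p^k=z^{k-1}$. By \eqref{moments}, this gives
$\sum\alpha_kw_k\E\langle h^k,g^k\rangle\le B$. Now use
$\frac34\|g\|^2\le\langle h,g\rangle+\|h-g\|^2$, which is a rearrangement of
$\|h-g/2\|^2\ge0$. Together with $w_k\le q\beta_k$ and \eqref{GP1}, it yields
\begin{equation}\label{part1}
\sum\alpha_kw_k\E\|g^k\|^2\le\tfrac43(1+qc_2^2)B .
\end{equation}
The missing weights $\alpha_k(\beta_k-w_k)=w_{k-1}-w_k$ are nonnegative and add
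up to $w_0$. Since $\|g^k\|\le L_0$, and
$L_0^2\beta_1\le c_2\eta_1L_0\le c_2B/2$ by \eqref{steps}, we have
\begin{equation}\label{part2}
\sum\alpha_k(\beta_k-w_k)\E\|g^k\|^2\le L_0^2w_0
\le\tfrac12qc_2B\le\tfrac14(1+qc_2^2)B,
\end{equation}
where the last step uses $2c_2\le1+c_2^2$ and $q\le1$. Adding \eqref{part1} and
\eqref{part2} proves \eqref{main}.

\medskip
\emph{The constant $c_1$.} Keeping only the term $i=k$ in \eqref{tail} gives
$\alpha_k\le c_1$. Using this, and \eqref{tail} with $k=1$, we obtain
\[
q=\sum\alpha_kA_{k-1}=\sum\alpha_kA_k+\sum\alpha_k(A_{k-1}-A_k)
\le c_1A_1+c_1q\le2c_1 .\qedhere
\]
\end{proof}

To obtain a rate, we take $\alpha_k$ and $\beta_k$ as in Corollary~5.1 of
\citet{GP22}, but we let the smoothing parameter decrease in any way toward the
constant value used there.

\begin{corollary}\label{cor}
Let $\delta>0$ satisfy $\delta(d+4)N>1$, and choose
\[
\alpha_k=\frac1{\sqrt{\delta(d+4)N}},\qquad
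\beta_k=\frac{\delta}{L_0^2d},\qquad
\eta_1\ge\dots\ge\eta_N\ge\frac{\delta}{L_0\sqrt d}.
\]
If $R$ is uniform on $\{1,\dots,N\}$ and independent of the samples, then
\[
\E\|\nabla F_{\eta_R}(\theta^R)\|^2
\le\frac{4L_0^2(d+4)^{3/2}}{\sqrt{\delta N}}
\Big(F(\theta^0)-F^*+2\eta_1L_0\sqrt d+\frac52\Big).
\]
\end{corollary}

\begin{proof}
Condition \eqref{steps} holds with $c_2=1$. Moreover, $S=(d+4)/d$, so that $B$
is at most $(d+4)/d$ times the expression in large parentheses. Divide
\eqref{main} by $\sum\alpha_k\beta_k=\sqrt{\delta N}/(L_0^2d\sqrt{d+4})$ and
use $q\le1$.
\end{proof}

Several comments are in order. First, the proof never estimates the tracking
error $g^k-\bar G^k$. A recursion for that error, however it is arranged, needs
an initial value and a bound on $g^k-g^{k-1}$, which is a difference of
gradients of two different functions. These needs are the source of Lemma~5.2
of \citet{GP22}, of their assumption on $\eta_0$, and of the last term of
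\eqref{GP2}. The only gradients that we compare are $h^k$ and $g^k$, which
belong to the same function. Changes in $\eta_k$ enter only through function
values.

Second, the last term of \eqref{GP2} can dominate the others. Suppose that
$\eta_k$ is halved at a single iteration in Corollary~\ref{cor}. After division
by $\sum\alpha_k\beta_k$, that term is at least $8c_1\sigma^2\delta(d+4)$,
while \eqref{tail} forces $c_1\ge1-(1-\alpha_1)^N\to1$. Thus the bound obtained
from \eqref{GP2} does not tend to zero as $N\to\infty$, whereas
Corollary~\ref{cor} retains the rate $N^{-1/2}$.

Finally, the estimates $G^k$ enter the proof only through \eqref{moments}, so
Theorem~\ref{thm} also covers mini-batch averages of them. As in the original
theorem, the parameters are deterministic. We use this when we treat $z^{k-1}$
as known before the $k$-th sample is drawn, and we make no claim about
stepsizes that depend on the samples.

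\section{Conclusion}\label{sec_concl}

Both convergence bounds for the SANG method come from one descent inequality,
applied to two paths from $\theta^0$ to $\theta^N$. The path of iterates
controls the running average, and the path of forecasts controls the gradient.
The identity \eqref{forecast} and the telescoping sum \eqref{part2} take the
place of the whole tracking analysis, and the resulting bound holds for
arbitrary averaging weights in $(0,1)$.

\begin{thebibliography}{99}

\bibitem[Defazio(2020)]{Def20}
Defazio, A. (2020). Momentum via primal averaging: Theoretical insights and
learning rate schedules for non-convex optimization. arXiv:2010.00406.

\bibitem[E.~Ghadimi et~al.(2015)]{GFJ15}
Ghadimi, E., Feyzmahdavian, H.~R., and Johansson, M. (2015). Global convergence
of the heavy-ball method for convex optimization. In \emph{European Control
Conference}.

\bibitem[Ghadimi and Lan(2013)]{GL13}
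Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for
nonconvex stochastic programming. \emph{SIAM Journal on Optimization},
23(4):2341--2368.

\bibitem[Ghadimi and Powell(2022)]{GP22}
Ghadimi, S. and Powell, W.~B. (2022). Stochastic search for a parametric cost
function approximation: Energy storage with rolling forecasts.
arXiv:2204.07317, version of April 2022.

\bibitem[Ghadimi et~al.(2020)]{GRW20}
Ghadimi, S., Ruszczy\'nski, A., and Wang, M. (2020). A single timescale
stochastic approximation method for nested stochastic optimization. \emph{SIAM
Journal on Optimization}, 30(1):960--979.

\bibitem[Liu et~al.(2020)]{LGY20}
Liu, Y., Gao, Y., and Yin, W. (2020). An improved analysis of stochastic
gradient descent with momentum. arXiv:2007.07989.

\bibitem[Mai and Johansson(2020)]{MJ20}
Mai, V.~V. and Johansson, M. (2020). Convergence of a stochastic gradient
method with momentum for non-smooth non-convex optimization. arXiv:2002.05466.

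\bibitem[Nesterov and Spokoiny(2017)]{NS17}
Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of
convex functions. \emph{Foundations of Computational Mathematics},
17(2):527--566.

\bibitem[Romano et~al.(2026)]{RZT26}
Romano, J.~V., Zaffran, M., and Tibshirani, R.~J. (2026). Momentum smooths the
path to gradient equilibrium. arXiv:2611.40286.

\bibitem[Sebbouh et~al.(2021)]{SGD21}
Sebbouh, O., Gower, R.~M., and Defazio, A. (2021). Almost sure convergence
rates for stochastic gradient descent and stochastic heavy ball. In
\emph{Conference on Learning Theory}.

\bibitem[Vidyasagar(2025)]{Vid25}
Vidyasagar, M. (2025). Convergence of momentum-based optimization algorithms
with time-varying parameters. arXiv:2506.11904.

\bibitem[Wang and Yurtsever(2026)]{WY26}
Wang, Z. and Yurtsever, A. (2026). Generalized stochastic gradient descent with
momentum methods for smooth optimization. arXiv:2602.23444.

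\bibitem[Yan et~al.(2018)]{Yan18}
Yan, Y., Yang, T., Li, Z., Lin, Q., and Yang, Y. (2018). A unified analysis of
stochastic momentum methods for deep learning. In \emph{International Joint
Conference on Artificial Intelligence}.

\end{thebibliography}

\end{document}
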